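# A Residual Proof of the Truncation Bound for Alternating Differentiation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alternating Differentiation (Alt-Diff) computes the Jacobian of a convex optimization layer by differentiating the iterations of a splitting method. Its main guarantee, due to Sun et al., bounds the Jacobian error at truncation by a constant times the solution error. The original proof estimates the difference of two inverse Hessians. In this note, we prove the theorem, with the same assumptions and constant, by substituting the true Jacobian into the linear system that the algorithm solves. This device is classical in numerical linear algebra. It leaves one identity and one norm inequality, and no matrix is inverted. We also show by example which meaning of the mixed derivative the theorem requires. A separate result uses the same residual to prove convergence from assumptions on the optimization problem alone.

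## 1 Introduction

An optimization layer sends a parameter $\theta$ to the minimizer $x^\star$ of a constrained problem. Training a network through the layer requires the Jacobian $J_\star=\partial x^\star/\partial\theta$. Sun et al. [1] approximate it by differentiating the alternating direction method of multipliers (ADMM), which gives an iterate $x_k$ and a Jacobian $J_k$ after $k$ steps. Their Theorem 4.1 justifies stopping early through the bound
$$\|J_k-J_\star\|\le C_1\|x_k-x^\star\|.$$

The two Jacobians solve linear systems $H_kJ_k+B_k=0$ and $H_\star J_\star+B_\star=0$. The proof in [1] solves both systems and inserts a cross term. It then factors $H_\star^{-1}-H_k^{-1}$ into three matrices, bounds the factors, and recombines the estimates. We instead measure how far $J_\star$ is from solving the first system. The residual $H_kJ_\star+B_k$ is linear in $(H_k,B_k)$, so the Lipschitz assumptions apply to it directly.

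This note contains the following:

- We prove the truncation theorem at full strength without an estimate for inverse matrices. The whole proof is the few lines of Appendix A. It also gives a constant that is never larger than $C_1$.
- We give a scalar layer on which the bound is attained. The same layer shows that the bound is false if the assumptions are read with the multipliers held fixed.
- As a complement, we prove a sum-of-squares version that assumes nothing about the Jacobians of the intermediate multipliers. The main proof does not use it.

## 2 Related work

**Inexact implicit differentiation.** Pedregosa [2] showed that the error of an approximate hypergradient is of the order of the solver tolerance. Blondel et al. [3, Theorem 1] stated a Jacobian bound for general optimality equations whose constant has the same form as $C_1$. Ehrhardt and Roberts [4, Lemmas 12 and 14] obtained such a bound by establishing Lipschitz continuity of the inverse Hessian, as [1] does. That is the step we remove.

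**Perturbation of linear systems.** Subtracting two linear systems before taking norms is not our idea. It is the standard method behind the normwise perturbation bound in Higham [5, Theorem 7.2], which [3] names as its inspiration. Closely related splittings appear in Grazzi et al. [6] for contractive iterations and in Bogensperger et al. [7] for adjoint equations. Our observation is that this subtraction alone proves the theorem of [1].

**Differentiation of iterative methods.** Bolte, Pauwels and Vaiter [8] proved convergence of derivatives for nonsmooth iterations, including ADMM, under a contraction assumption. Our complementary result has a similar purpose. Its proof applies the usual ADMM Lyapunov function [9, Appendix A] to both the iterates and their derivatives. None of our proofs relies on a result cited in this section.

## 3 Preliminary: Alternating differentiation

The layer solves
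$$\min_{x\in\mathbb R^n} f(x;\theta)\quad\text{s.t.}\quad Ax=b,\quad Gx\le h,\tag{1}$$
where $f$ is convex in $x$ and $A,b,G,h$ may depend on $\theta$. Collect the slack variable and the multipliers in $w=(s,\lambda,\nu)$. For $\rho>0$, the augmented Lagrangian is
$$\mathcal L(x,w;\theta)=f(x;\theta)+\langle\lambda,Ax-b\rangle+\langle\nu,Gx+s-h\rangle+\frac\rho2\big(\|Ax-b\|^2+\|Gx+s-h\|^2\big).$$
The forward pass is
$$\begin{aligned}
x_{k+1}&=\arg\min_x\mathcal L(x,w_k;\theta),&
s_{k+1}&=\mathrm{ReLU}(h-Gx_{k+1}-\nu_k/\rho),\\
\lambda_{k+1}&=\lambda_k+\rho(Ax_{k+1}-b),&
\nu_{k+1}&=\nu_k+\rho(Gx_{k+1}+s_{k+1}-h).
\end{aligned}\tag{2}$$
Alt-Diff differentiates these updates, taking the derivative of ReLU to be $1$ at positive arguments and $0$ elsewhere. It stores Jacobians $J_k$ for $x_k$ and $W_k$ for $w_k$.

Let $(x^\star,w^\star)$ be a Karush–Kuhn–Tucker (KKT) point of (1), with $s^\star=h-Gx^\star$. As in [1], the data, the gradient $\nabla_xf$ and this KKT point are taken to be differentiable, so that the quantities in the theorem exist. We write $J_\star$ and $W_\star$ for the Jacobians of $x^\star$ and $w^\star$. Vectors carry the Euclidean norm and matrices the spectral norm.

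## 4 Truncation error of Alt-Diff

Section 4.1 writes down the two linear systems, and Section 4.2 states the bounds that follow from them.

### 4.1 The two linear systems

Put $\Phi=\nabla_x\mathcal L$. Its derivative in $x$ is
$$H(x)=\nabla_x^2f(x;\theta)+\rho A^TA+\rho G^TG.$$
Write $H_k=H(x_k)$ and $H_\star=H(x^\star)$.

The matrix denoted $\nabla_{x,\theta}\mathcal L$ in [1] collects all remaining dependence of $\Phi$ on $\theta$, including the dependence through $w$ (see [1, Appendix B.2]). At the iterate and at the solution it equals
$$\begin{aligned}
B_k&=\partial_\theta\Phi(x_k,w_{k-1};\theta)+\partial_w\Phi(x_k,w_{k-1};\theta)\,W_{k-1},\\
B_\star&=\partial_\theta\Phi(x^\star,w^\star;\theta)+\partial_w\Phi(x^\star,w^\star;\theta)\,W_\star.
\end{aligned}\tag{3}$$
For $k\ge1$, the primal step of Alt-Diff defines $J_k$ by
$$H_kJ_k+B_k=0.\tag{4}$$
At a KKT point the penalty terms vanish, so $\Phi(x^\star,w^\star;\theta)=\nabla_xf+A^T\lambda^\star+G^T\nu^\star=0$ identically in $\theta$. The chain rule gives
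$$H_\star J_\star+B_\star=0.\tag{5}$$

### 4.2 Error bounds

The assumptions below are those of [1]. They regard the matrices (3) as values $B_k=B(x_k)$ and $B_\star=B(x^\star)$ of one function $B=\nabla_{x,\theta}\mathcal L$. The loss $\mathcal R(\theta;x)$ enters only in the corollary.

**Assumption A** *(Lipschitz derivatives).* As functions of $x$, the first derivatives $\nabla_x\mathcal R$ and $\nabla_\theta\mathcal R$ are $L_1$-Lipschitz, $\nabla_x^2f$ is $L_2$-Lipschitz, and $B$ is $L_3$-Lipschitz.

**Assumption B** *(Uniform bounds).* There are $\mu_1,\mu_2,\mu_3>0$ such that, for all $x$,
$$\|\nabla_x\mathcal R(\theta;x)\|\le\mu_1,\qquad H(x)\succeq\mu_2I,\qquad\|B(x)\|\le\mu_3.$$

In [1], the two norm bounds are written with $\preceq$. The condition on $\nabla_\theta\mathcal R$ is covered there by the wording of Assumption A and is used for the corollary, although only the condition on $\nabla_x\mathcal R$ is displayed. Assumption C of [1], that the Hessian exists and is invertible, is contained in the two above.

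**Theorem 4.1** (Jacobian error at truncation [1]). *Under Assumptions A and B, for every $k\ge1$,*
$$\|J_k-J_\star\|\le\frac{L_3+L_2\|J_\star\|}{\mu_2}\,\|x_k-x^\star\|\le C_1\|x_k-x^\star\|,\qquad C_1=\frac{L_3}{\mu_2}+\frac{\mu_3L_2}{\mu_2^2}.$$

The proof is in Appendix A. The bound with $C_1$ is the statement in [1]. The middle bound does not use $\mu_3$, and it needs the lower bound on $H$ only at $x_k$.

For the loss, view gradients as row vectors and set
$$\gamma_k=\nabla_\theta\mathcal R(\theta;x_k)+\nabla_x\mathcal R(\theta;x_k)J_k.$$
Define $\gamma_\star$ in the same way from $x^\star$ and $J_\star$.

**Corollary 4.2** (Loss gradient error at truncation [1]). *Under Assumptions A and B,*
$$\|\gamma_k-\gamma_\star\|\le C_2\|x_k-x^\star\|,\qquad C_2=L_1+\frac{\mu_3L_1+\mu_1L_3}{\mu_2}+\frac{\mu_1\mu_3L_2}{\mu_2^2}.$$

The proof is in Appendix B.

Since $B_k$ contains $W_{k-1}$, Assumption A restricts the run of the algorithm as well as the problem. Section 5 shows that the pointwise bound can fail without this restriction. A bound of the same shape still holds for sums of squares. In the next statement, a dot denotes a Jacobian applied to a fixed unit vector $v$, so that $\dot x_k=J_kv$.

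**Proposition 4.3** (Sum-of-squares error). *In place of Assumptions A and B, suppose that:*

1. *$A$ and $G$ do not depend on $\theta$.*
2. *$\nabla_x^2f\succeq\mu I$ with $\mu>0$, and $\nabla_x^2f$ and $\partial_\theta\nabla_xf$ are Lipschitz in $x$ with constants $L_2$ and $\ell$.*
3. *The rows of $A$ together with the active rows of $G$ are linearly independent, and $s_i^\star+\nu_i^\star>0$ for all $i$.*

*Then there is $K$ such that $s_k$ and $s^\star$ have the same support for all $k>K$. With $C_3=(\ell+L_2\|J_\star\|)/\mu$, every unit vector $v$ satisfies*
$$\sum_{k>K}\|(J_k-J_\star)v\|^2\le C_3^2\sum_{k>K}\|x_k-x^\star\|^2+\frac\rho\mu E_K<\infty,$$
*where $E_K=\|\dot s_K-\dot s^\star\|^2+\rho^{-2}\big(\|\dot\lambda_K-\dot\lambda^\star\|^2+\|\dot\nu_K-\dot\nu^\star\|^2\big)$. In particular, $J_k\to J_\star$.*

The proof is in Appendix C.

## 5 A scalar layer

Minimize $x^2/2$ subject to $x=\theta$, with $\rho=1$ and $\lambda_0=0$. Here $\Phi=2x+\lambda-\theta$ and $H=2$. Induction in (2) gives
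$$x_k=-\lambda_k=(1-2^{-k})\theta,\qquad J_k=1-2^{-k},\qquad B_k=-2(1-2^{-k}).$$
At the solution, $x^\star=-\lambda^\star=\theta$, $J_\star=1$ and $B_\star=-2$.

**The bound is attained.** For $\theta\ne0$, take $B(x)=-2\max\{0,\min\{1,x/\theta\}\}$. The assumptions on the layer hold with $L_2=0$, $L_3=2/|\theta|$ and $\mu_2=\mu_3=2$. Hence $C_1=1/|\theta|$, and all three expressions in Theorem 4.1 equal $2^{-k}$.

**The multipliers cannot be held fixed.** For $\theta=0$ we have $x_k=x^\star$ but $|J_k-J_\star|=2^{-k}$, so no constant makes the bound true. Yet $H=2$ and the partial derivative $\partial_\theta\Phi=-1$ are constant. The theorem would therefore be false if $\nabla_{x,\theta}\mathcal L$ in its assumptions meant this partial derivative. It must have the meaning (3), which is the one used in the algorithm and proof of [1].

## 6 Conclusion

The truncation theorem for Alt-Diff follows from evaluating one residual. The earlier proofs were already short and the device we use is classical. The simplification consists in removing their main step, the perturbation estimate for the inverse Hessian. The theorem retains the limitation it has in [1], since its Lipschitz assumption involves the Jacobians of the multipliers. Proposition 4.3 avoids that assumption for strongly convex, nondegenerate problems with fixed constraint matrices.

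# Appendix

## A Jacobian error at truncation

**Theorem 4.1.** *Under Assumptions A and B,*
$$\|J_k-J_\star\|\le\frac{L_3+L_2\|J_\star\|}{\mu_2}\,\|x_k-x^\star\|\le\Big(\frac{L_3}{\mu_2}+\frac{\mu_3L_2}{\mu_2^2}\Big)\|x_k-x^\star\|.$$

*Proof.* By (4) and then (5),
$$H_k(J_\star-J_k)=H_kJ_\star+B_k=(H_k-H_\star)J_\star+(B_k-B_\star).$$
A symmetric matrix $H\succeq\mu_2I$ satisfies $\mu_2\|Z\|\le\|HZ\|$ for every $Z$. Since $H_k-H_\star=\nabla_x^2f(x_k)-\nabla_x^2f(x^\star)$, applying this inequality to the identity above and to (5) gives
$$\mu_2\|J_k-J_\star\|\le(L_2\|J_\star\|+L_3)\|x_k-x^\star\|,\qquad \mu_2\|J_\star\|\le\|B_\star\|\le\mu_3.\qquad\blacksquare$$

## B Loss gradient error at truncation

**Corollary 4.2.** *Under Assumptions A and B, $\|\gamma_k-\gamma_\star\|\le C_2\|x_k-x^\star\|$.*

*Proof.* The map $x\mapsto\nabla_\theta\mathcal R(\theta;x)+\nabla_x\mathcal R(\theta;x)J_\star$ is Lipschitz with constant $L_1(1+\mu_3/\mu_2)$. Its value at $x^\star$ is $\gamma_\star$, and its value at $x_k$ is $\gamma_k-\nabla_x\mathcal R(\theta;x_k)(J_k-J_\star)$. By Theorem 4.1, the claim holds with the constant $L_1(1+\mu_3/\mu_2)+\mu_1C_1=C_2$. $\blacksquare$

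## C Sum-of-squares error

*Proof of Proposition 4.3.* Stack the constraints and variables as
$$M=\begin{pmatrix}A\\G\end{pmatrix},\qquad c=\begin{pmatrix}b\\h\end{pmatrix},\qquad z=\begin{pmatrix}0\\s\end{pmatrix},\qquad u=\frac1\rho\begin{pmatrix}\lambda\\\nu\end{pmatrix}.$$
The primal and dual updates in (2) become
$$\nabla_xf(x_{k+1})+\rho M^T(Mx_{k+1}+z_k+u_k-c)=0,\qquad u_{k+1}-z_{k+1}=u_k+Mx_{k+1}-c.\tag{6}$$
The constant sequence $(x^\star,z^\star,u^\star)$ also satisfies (6).

**An energy inequality.** Suppose that vectors $e_k,\sigma_k,\eta_k,g_k$ satisfy
$$\begin{gathered}
g_{k+1}+\rho M^T(Me_{k+1}+\sigma_k+\eta_k)=0,\\
\eta_{k+1}-\sigma_{k+1}=\eta_k+Me_{k+1},\qquad\langle\sigma_{k+1},\eta_{k+1}\rangle\le0.
\end{gathered}\tag{7}$$
Put $V_k=\|\sigma_k\|^2+\|\eta_k\|^2$. The inner product of the first relation with $2e_{k+1}$ is
$$2\langle g_{k+1},e_{k+1}\rangle+\rho\big(\|Me_{k+1}+\sigma_k\|^2+\|Me_{k+1}+\eta_k\|^2-V_k\big)=0.$$
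The other two relations give $V_{k+1}\le\|Me_{k+1}+\eta_k\|^2$. Therefore
$$2\langle g_{k+1},e_{k+1}\rangle+\rho\|Me_{k+1}+\sigma_k\|^2\le\rho(V_k-V_{k+1}).\tag{8}$$

**The iterates.** Take
$$(e_k,\sigma_k,\eta_k)=(x_k-x^\star,\ z_k-z^\star,\ u_k-u^\star),\qquad g_k=\nabla_xf(x_k)-\nabla_xf(x^\star).$$
The equalities in (7) follow from (6). With $t=h-Gx_{k+1}-\nu_k/\rho$, we have $s_{k+1}=\mathrm{ReLU}(t)$ and $\nu_{k+1}=\rho\,\mathrm{ReLU}(-t)$. These two vectors are nonnegative and complementary, as are $s^\star$ and $\nu^\star$. Hence
$$\rho\langle\sigma_{k+1},\eta_{k+1}\rangle=-\langle s_{k+1},\nu^\star\rangle-\langle s^\star,\nu_{k+1}\rangle\le0.$$

Strong convexity gives $\langle g_k,e_k\rangle\ge\mu\|e_k\|^2$. Summing (8), we obtain $\sum_k\|x_k-x^\star\|^2<\infty$ and $Me_{k+1}+\sigma_k\to0$. It follows that $s_k\to s^\star$ and, by (7), that $M^T\eta_k\to0$.

If $s_i^\star>0$, then eventually $s_{k,i}>0$, and so $\nu_{k,i}=0=\nu_i^\star$. Thus $\eta_k$ is eventually supported on the equality rows and the active rows. Their independence forces $\eta_k\to0$. If $s_i^\star=0$, then $\nu_i^\star>0$, so eventually $\nu_{k,i}>0$ and $s_{k,i}=0$. This proves that $K$ exists.

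**The derivatives.** Now take
$$(e_k,\sigma_k,\eta_k)=(\dot x_k-\dot x^\star,\ \dot z_k-\dot z^\star,\ \dot u_k-\dot u^\star),$$
so that $V_K=E_K$. The differentiated form of (6) holds for Alt-Diff by construction and for the solution by the chain rule. Subtracting gives the equalities in (7) with $g_k=\nabla_x^2f(x_k)e_k+r_k$, where
$$r_k=\big(\nabla_x^2f(x_k)-\nabla_x^2f(x^\star)\big)J_\star v+\big(\partial_\theta\nabla_xf(x_k)-\partial_\theta\nabla_xf(x^\star)\big)v.$$
This is the residual of Appendix A with $f$ in place of $\mathcal L$, and $\|r_k\|\le\mu C_3\|x_k-x^\star\|$.

Let $k>K$. If $s_i^\star>0$, then $s_{k,i}>0$, and the differentiated slack and dual updates give $\dot\nu_{k,i}=0$. If $s_i^\star=0$, then $s_{k,i}=0$, and the differentiated slack update gives $\dot s_{k,i}=0$. Differentiating $s_i^\star\nu_i^\star=0$ and using $s_i^\star+\nu_i^\star>0$ gives $\dot\nu_i^\star=0$ in the first case and $\dot s_i^\star=0$ in the second. Hence $\langle\sigma_k,\eta_k\rangle=0$ for $k>K$, and (8) holds for $k\ge K$.

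Finally,
$$2\langle g_k,e_k\rangle\ge2\mu\|e_k\|^2-2\|r_k\|\|e_k\|\ge\mu\|e_k\|^2-\frac{\|r_k\|^2}{\mu}\ge\mu\|e_k\|^2-\mu C_3^2\|x_k-x^\star\|^2.$$
Summing (8) over $k\ge K$ and dividing by $\mu$ proves the stated bound. Its right side is finite, so $(J_k-J_\star)v\to0$ for every $v$, and therefore $J_k\to J_\star$. $\blacksquare$
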